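# The Rise and Fall of the Curse of Dimensionality in Kernel Estimation of Well-being Distributions and Poverty Indices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kernel methods for multidimensional poverty are expected to deteriorate as indicators are added. We determine how far this is true. There are $n$ independent observations on $d$ indicators in $[0,1]$. Each indicator has a uniformly bounded, $\beta$-Hölder conditional density given all the others, and the dependence is otherwise arbitrary. The poverty lines are at most $\kappa/d$, with $\kappa$ fixed, so that the mean number of deprivations stays bounded. We find the minimax risk for estimating simultaneously all $[0,1]$-valued decomposable indices that obey the focus axiom, for every $d$, up to a factor $1+o(1)$ in its logarithm. This risk is not monotone in $d$. It starts at the classical rate $n^{-\beta/(2\beta+d)}$ and rises to $\exp\{-(1+o(1))\sqrt{2\beta\log n\log\log n}\}$. It then falls back to the one-dimensional rate $n^{-\beta/(2\beta+1)+o(1)}$, which it reaches at $d=\max(n^{1/2},n^{1/(2\beta+1)})$. Under the same smoothness condition, and for fixed $m$, we also find up to logarithmic factors the minimax average error for the $m$-dimensional marginal densities. It is that of univariate density estimation once $d\ge n^{\beta/(2\beta+1)}$. The rates are attained, for known $\beta$, by an explicit combination of product kernels.

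**Keywords:** Multidimensional Poverty Index, Well-being Distribution, Kernel Density Estimation, Curse of Dimensionality, Mixed Smoothness, Minimax Rate of Convergence

## 1. Introduction and Motivations

A density of smoothness $\beta$ in $d$ variables cannot be estimated faster than $n^{-\beta/(2\beta+d)}$; see Stone [21], and McDonald [14] for growing $d$. This is a serious objection to kernel methods in the study of poverty, where well-being is described by many indicators.

Let $X=(X_1,\dots,X_d)\in[0,1]^d$ be the indicators of a randomly chosen individual, and let $z=(z_1,\dots,z_d)$ be the poverty lines. The individual is deprived in indicator $j$ when $X_j<z_j$. The strong focus axiom of Bourguignon and Chakravarty [3] requires an index to ignore the part of each indicator that lies above its line. We therefore consider the decomposable indices

$$P(z,\pi)=\mathbb E\,\pi(X\wedge z),\qquad \pi:[0,1]^d\to[0,1]\ \text{Borel},\tag{1}$$

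where $\wedge$ is the coordinatewise minimum. They include the extension of the Foster–Greer–Thorbecke (FGT) index [11] by Duclos et al. [10]. They also include the measures of Alkire and Foster [1], with any weights and cutoff. Estimating all of them at once, as robust poverty comparisons require, amounts to estimating the law of $X\wedge z$ in total variation.

Kernel estimators of the FGT index were studied by Dia [8] for $d=1$ and by Ciss et al. [5] for $d=2$. Ciss, Sinclair, Bangoura and Diakhaby [6] name the curse of dimensionality as the first drawback of the product kernel, and propose a radial kernel in its place. Their analysis is bivariate. It leaves open what any kernel, or any estimator, can achieve when $d$ grows.

The known ways around the curse assume a structure: a simplified vine (Nagler and Czado [16]), a sparse network (Huang et al. [13]), or low rank (Vandermeulen and Ledent [23], Chhor et al. [4]). Holzman et al. [12] obtain uniform estimation beyond the empirical measure for laws that are uniformly absolutely continuous with respect to the product of their marginals. We assume only that each indicator has a smooth conditional density given the others.

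Our main result is that, in this model and with a bounded mean number of deprivations, **the curse belongs to intermediate dimensions**. The risk for the whole family (1) is largest near $d=\sqrt{2\beta\log n/\log\log n}$. For $d=n^\gamma$ it is again a power of $n$, and this power improves with $\gamma$ until it equals the one-dimensional rate. The same improvement occurs for the marginal densities of $X$ on the whole cube, where no poverty line is involved.

The reason is that an indicator cannot interact roughly with many others and still have a smooth conditional density. A given marginal may be as hard to estimate as ever. On average over marginals, however, smoothness in each variable turns into dominating mixed smoothness. Theorem 3 quantifies this, and our lower bounds show that the resulting rates are sharp.

Several ideas come from earlier work. The finite de Finetti theorem of Diaconis and Freedman [9] and the pinning lemmas of Montanari [15] and of Raghavendra and Tan [19] say that typical marginals are close to mixtures of product laws. Their errors do not decay with frequency, as ours must. Theorem 3 is also a relative of the level-$k$ inequalities for Boolean functions [18]. Exploiting mixed smoothness by sparse sums of tensor products goes back to Smolyak [20]; see Neumann [17] for a statistical use. To our knowledge, Theorems 1–3 and the non-monotone dependence on $d$ are new.

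## 2. Construction of the Estimator Using Sums of Product Kernels

Let $X^{(1)},\dots,X^{(n)}$ be independent copies of $X$, with density $f$ and $n\ge2$. Fix $\beta>0$, $L>1$ and $\kappa>0$, and put $\nu=\lceil\beta\rceil$. For $T\subset\{1,\dots,d\}$, let $f_T$ be the density of $X_T$. We write $f_{\mathbf j}$ when $T$ is listed as a tuple $\mathbf j=(j_1,\dots,j_m)$ of distinct indices.

Let $\phi_0,\dots,\phi_{\nu-1}$ be the orthonormal Legendre polynomials on $[0,1]$. For $i\ge0$, define

$$K_i(x,y)=2^i\sum_{a<\nu}\phi_a(2^ix-q)\,\phi_a(2^iy-q)$$

when $x$ and $y$ lie in the same cell $[q2^{-i},(q+1)2^{-i})$, and $K_i(x,y)=0$ otherwise. This is the kernel of the orthogonal projection onto piecewise polynomials, with bandwidth $2^{-i}$ (Alpert [2]). Put $\Delta_0=K_0$ and $\Delta_i=K_i-K_{i-1}$.

Fix $m\le d$ and $t\in(0,1]$. We estimate the $m$-dimensional marginals on $[0,t]^m$. For a vector of levels $\mathbf i=(i_1,\dots,i_m)$, let

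$$\hat f_{\mathbf j,\mathbf i}(y)=\frac1n\sum_{k=1}^n\prod_{a=1}^m\Delta_{i_a}\big(X^{(k)}_{j_a},y_a\big),\qquad f_{\mathbf j,\mathbf i}=\mathbb E\hat f_{\mathbf j,\mathbf i}.$$

Set

$$g=\lfloor d/m\rfloor,\qquad \tau(h)=\big(g\max(h,t)\big)^{-1/2},\qquad w(h)=\max\big(h^\beta,\tau(h)\big).$$

With $h_1\le\dots\le h_m$ the numbers $2^{-i_a}$ in increasing order, define

$$S(\mathbf i)=h_1^\beta\min\Big\{1,\prod_{a=2}^m w(h_a)\Big\},\qquad V(\mathbf i)=(nh_1\cdots h_m)^{-1/2}.$$

These will bound the signal and the noise at level $\mathbf i$. Given an integer $I\ge0$, our estimator keeps the levels where the first is the larger:

$$\hat f_{\mathbf j}=\sum_{\mathbf i\in\{0,\dots,I\}^m:\ S(\mathbf i)\ge V(\mathbf i)}\hat f_{\mathbf j,\mathbf i}.\tag{2}$$

The set of retained levels is invariant under permutations, so (2) defines an estimator $\hat f_T$ of $f_T$.

We pass from marginals to indices by inclusion and exclusion, as for finite point processes [7]. Put

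$$\pi_{T,z}(y)=\sum_{U\subset T}(-1)^{|T\setminus U|}\pi(y_U,z_{U^c}).$$

Möbius inversion gives $\pi(x\wedge z)=\sum_T\pi_{T,z}(x_T)\mathbf 1\{x_j<z_j\text{ for all }j\in T\}$. We therefore define

$$P_n(z,\pi)=\pi(z)+\sum_{T\ne\emptyset}\int_{\prod_{j\in T}[0,z_j)}\pi_{T,z}(y)\,\hat f_T(y)\,dy.\tag{3}$$

Since $|\pi_{T,z}|\le2^{|T|}$, we have

$$\sup_{z\in[0,t]^d}\sup_\pi|P_n(z,\pi)-P(z,\pi)|\le\sum_{T\neq\emptyset}2^{|T|}\int_{[0,t]^T}|\hat f_T-f_T|.\tag{4}$$

## 3. Convergence Properties of the Estimator

Let $\Sigma$ be the set of densities $p$ on $[0,1]$ such that $p\le L$ and

$$|p^{(\nu-1)}(x)-p^{(\nu-1)}(y)|\le L|x-y|^{\beta-\nu+1}.$$

Our only hypothesis on $f$ is the following.

**(C)** For every $j$, the conditional law of $X_j$ given the other coordinates has almost surely a density in $\Sigma$.

Let $\mathcal F_d$ be the class of such densities. It contains every model in which the indicators are independent given an arbitrary latent variable, with conditional densities in $\Sigma$. For $L$ large enough, independently of $d$, it also contains every positive density whose logarithm has bounded oscillation and bounded $\beta$-Hölder seminorm in each variable separately. Interactions of all orders are allowed.

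All our rates are expressed through

$$r_l(n,d,t)=\max_{0<h\le1}\min\Big\{\frac{h^\beta}{\max(1,dh,dt)^{(l-1)/2}},\ \frac1{\sqrt{nh^l}}\Big\},\qquad \bar r_m=\max_{1\le l\le m}r_l,\tag{5}$$

defined for $0\le t\le1$. Note that $r_1=n^{-\beta/(2\beta+1)}$ and $r_l\le n^{-\beta/(2\beta+l)}$.

### 3.1. Uniform Estimation of All Poverty Indices

Let $b=\min(1,\kappa/d)$, and define

$$\mathcal R(n,d)=\inf_{\tilde P}\sup_{f\in\mathcal F_d}\mathbb E\sup_{z\in[0,b]^d}\sup_\pi|\tilde P(z,\pi)-P(z,\pi)|,\qquad \rho(n,d)=\max_{1\le l\le d}\frac{r_l(n,d,0)}{l!}.$$

The infimum is over all estimators, with outer expectation if needed, and $\pi$ ranges over the functions in (1).

**Theorem 1.** For every $\delta\in(0,1)$ there is $C_\delta$, depending only on $\delta,\beta,L,\kappa$, such that for all $n\ge2$ and $d\ge1$,

$$C_\delta^{-1}\rho(n,d)^{1+\delta}\le\mathcal R(n,d)\le C_\delta\,\rho(n,d)^{1-\delta}.$$

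The upper bound is attained by (3), with $t=b$ and, for each $m$, with $I$ the largest integer such that $2^I\le\max(g,n^{1/(2\beta+m)})$.

**Corollary 1.** As $n\to\infty$, the following hold.

1) For fixed $d$, $\mathcal R(n,d)=n^{-\beta/(2\beta+d)+o(1)}$.

2) The largest risk over all dimensions is

$$\sup_{d\ge1}\mathcal R(n,d)=\exp\Big\{-(1+o(1))\sqrt{2\beta\log n\log\log n}\Big\}.$$

The same expression holds for $\mathcal R(n,d)$ whenever $l_n\le d\le n^{1/(2\beta+l_n)}$, where $l_n=\lceil\sqrt{2\beta\log n/\log\log n}\,\rceil$.

3) If $\log d/\log n\to\gamma\in(0,\infty)$, then $\mathcal R(n,d)=n^{-\eta(\gamma)+o(1)}$, where, with $l$ running over integers,

$$\eta(\gamma)=\min\Big\{\beta\gamma,\ \min_{1\le l<2\beta+1}\eta_l(\gamma)\Big\},\qquad \eta_l(\gamma)=\frac{2\beta+1-l+l(l-1)\gamma}{4\beta+2}.$$

4) Let $\gamma_*=\max\{1/2,1/(2\beta+1)\}$. Uniformly in $d\ge n^{\gamma_*}$,

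$$\mathcal R(n,d)=n^{-\beta/(2\beta+1)+o(1)}.$$

No smaller exponent $\gamma_*$ has this property.

**Remark 1.** The problem does not become trivial as the lines shrink. Take the uniform density and $z=(b,\dots,b)$. The number $N$ of deprivations tends in law to a Poisson variable with mean $\kappa$. Let $\pi$ be the indicator of the deprivation sets of size $m$ that are absent from the sample. The empirical estimator then has error at least $\mathbb P(N=m)\big(1-n/\binom dm\big)$. Taking $m>1/\gamma$ shows that it is not uniformly consistent for $d\ge n^\gamma$, even over indices that depend only on the set of deprivations.

### 3.2. Estimation of the Marginal Well-being Distributions

Define the average loss and its minimax risk by

$$\mathcal L_{m,t}(\tilde f,f)=\binom dm^{-1}\sum_{|T|=m}\frac1{t^m}\int_{[0,t]^T}|\tilde f_T-f_T|,\qquad R_m(n,d,t)=\inf_{(\tilde f_T)}\sup_{f\in\mathcal F_d}\mathbb E\,\mathcal L_{m,t}(\tilde f,f).$$

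**Theorem 2.** For every $m\ge1$ there is $C=C(m,\beta,L)$ such that for all $n\ge2$, $d\ge m$ and $t\in(0,1]$,

$$C^{-1}(\log n)^{-m}\,\bar r_m(n,d,t)\le R_m(n,d,t)\le C(\log n)^m\,\bar r_m(n,d,t).$$

The upper bound is attained by (2), with $I$ the largest integer such that $2^I\le n^{1/(2\beta+1)}$. The lower bound already holds over a finite subset of $\mathcal F_d$.

**Corollary 2.** Up to the factors in Theorem 2, the risk $R_m(n,d,1)$ on the whole cube equals

$$\max_{1\le l\le m}n^{-\beta/(2\beta+l)}\,d^{-l(l-1)/(4\beta+2l)}.$$

For $m\ge2$, this maximum equals $n^{-\beta/(2\beta+1)}$ if and only if $d\ge n^{\beta/(2\beta+1)}$.

The upper bounds rest on the next theorem and two lemmas. Write $\|u\|_t^2=t^{-m}\int_{[0,t]^m}u^2$, and let $\operatorname{Av}_{\mathbf j}$ denote the average over $m$-tuples of distinct indices.

**Theorem 3.** There is $C=C(\beta,L)$ such that for all $f\in\mathcal F_d$, $m\le d$, $t\in(0,1]$ and $\mathbf i$,

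$$\big(\operatorname{Av}_{\mathbf j}\|f_{\mathbf j,\mathbf i}\|_t^2\big)^{1/2}\le C^mS(\mathbf i).$$

For a single marginal, (C) gives only the bound $C^mh_1^\beta$. As $d\to\infty$ with $m$, $t$ and $\mathbf i$ fixed, $S(\mathbf i)$ becomes $(h_1\cdots h_m)^\beta$, which is the decay of dominating mixed smoothness.

**Lemma 1.** For $f\in\mathcal F_d$, the estimator (2) satisfies, with $C=C(\beta,L)$,

$$\mathbb E\,\mathcal L_{m,t}(\hat f,f)\le C^m\Big(2^{-I\beta}+\sum_{\mathbf i\in\{0,\dots,I\}^m}\min\{S(\mathbf i),V(\mathbf i)\}\Big).$$

**Lemma 2.** For every $\mathbf i$, $\min\{S(\mathbf i),V(\mathbf i)\}\le\bar r_m(n,g,t)$.

## 4. Illustration

### 4.1. Table of Outcomes

The entries below are computed exactly from Corollary 1. No simulation is involved.

**Table 1.** *The exponent $\eta(\gamma)$ in $\mathcal R(n,d)=n^{-\eta(\gamma)+o(1)}$ for $d=n^{\gamma+o(1)}$.*

| $\gamma$ | 1/16 | 1/8 | 1/6 | 1/4 | 1/2 | 1 | Exponent for $d=1$ |
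|---|---|---|---|---|---|---|---|
| $\beta=1/2$ | 1/32 | 1/16 | 1/12 | 1/8 | 1/4 | 1/4 | 1/4 |
| $\beta=1$ | 1/16 | 1/8 | 1/6 | 1/4 | 1/3 | 1/3 | 1/3 |
| $\beta=2$ | 1/8 | 1/4 | 3/10 | 7/20 | 2/5 | 2/5 | 2/5 |

### 4.2. Commentary

The index $l$ in (5) is the order of the interactions that are hardest to estimate. For $\beta=2$, interactions of high order determine the risk when $\gamma<1/8$. Those of orders 4, 3, 2 and 1 take over at $\gamma=1/8$, $1/6$, $1/4$ and $1/2$. The bivariate problem has exponent $1/3$, so the problem with $n^{1/4}$ indicators is already asymptotically easier than the problem with two.

For a single kernel, product or radial, the usual balance between a bias $h^\beta$ and a variance $(nh^m)^{-1}$ does not involve $d$. The gain in (2) comes from combining kernels that are narrow in a few directions and wide in the others.

## 5. Details of the Main Proofs

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\beta,L,\kappa$ and may change from line to line.

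The set $\Sigma$ is convex and compact. Hence the conditional density of $X_j$ given any set of other coordinates lies in $\Sigma$, and $f_T\le L^{|T|}$. The kernel $K_i$ reproduces polynomials of degree less than $\nu$ on each cell. By Taylor's formula, for $p\in\Sigma$ and $i\ge0$,

$$\sup_y\int|K_i(x,y)|\,dx\le C,\qquad\|p-K_ip\|_\infty+\|\Delta_ip\|_\infty\le C2^{-i\beta}.\tag{6}$$

The operator $\Delta_i$ is an orthogonal projection. For $i\ge1$, its range has an orthonormal basis with $\nu$ functions supported in each cell of length $2^{1-i}$. These are bounded by $C2^{i/2}$ and orthogonal to the polynomials of degree less than $\nu$. For $i=0$ we use $\phi_0,\dots,\phi_{\nu-1}$.

Let $\Psi_i$ consist of the basis functions whose cell meets $[0,t)$, and put $t_i=\max(t,2^{-i})$. Then $|\Psi_i|\le C2^it_i$, and $\Delta_i(x,y)=\sum_{\psi\in\Psi_i}\psi(x)\psi(y)$ for $y<t$. For $u\in\operatorname{span}\Psi_i$ and $p\in\Sigma$,

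$$\Big|\int up\Big|\le C2^{-i\beta}\sqrt{t_i}\,\|u\|_2,\qquad\frac1t\int_0^tu^2\le\frac C{t_i}\|u\|_2^2,\tag{7}$$

where $\|\cdot\|_2$ is the norm of $L^2[0,1]$. The first inequality follows from (6), since $\int up=\int u\,\Delta_ip$ and $u$ vanishes outside $[0,3t_i]$. The second is immediate if $t\ge2^{-i}$. Otherwise it follows from $\|u\|_\infty\le C2^{i/2}\|u\|_2$.

**Lemma 3.** Let $G$ be a set of $g$ coordinates. For $j\in G$, let $u_j$ be a random element of $\operatorname{span}\Psi_i$ whose coefficients are bounded functions of $X_{G^c}$. Then

$$\Big|\mathbb E\sum_{j\in G}u_j(X_j)\Big|^2\le Cgt_i2^{-2i\beta}\sum_{j\in G}\mathbb E\|u_j\|_2^2,\tag{8}$$

$$\mathbb E\Big(\sum_{j\in G}u_j(X_j)\Big)^2\le C\big(1+gt_i2^{-2i\beta}\big)\sum_{j\in G}\mathbb E\|u_j\|_2^2.\tag{9}$$

*Proof.* Let $\mu_j$ be the conditional mean of $u_j(X_j)$ given $X_{G^c}$ and the coordinates of $G$ that precede $j$. By (7) and the Cauchy–Schwarz inequality,

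$$\Big(\sum_j\mu_j\Big)^2\le Cgt_i2^{-2i\beta}\sum_j\|u_j\|_2^2.$$

This gives (8). The variables $u_j(X_j)-\mu_j$ are martingale differences with second moments at most $L\,\mathbb E\|u_j\|_2^2$. Adding the two contributions gives (9). ∎

### 5.1. Upper Bounds

#### 5.1.1. Proof of Theorem 3

By symmetry we may assume $h_a=2^{-i_a}$. Condition on all coordinates except $X_{j_1}$, and use (6) and the bound on marginal densities. This gives $|f_{\mathbf j,\mathbf i}|\le C^mh_1^\beta$. It remains to prove the bound $C^mh_1^\beta\prod_{a\ge2}w(h_a)$.

For $\boldsymbol\psi=(\psi_1,\dots,\psi_m)\in\prod_a\Psi_{i_a}$, put $A(\mathbf j,\boldsymbol\psi)=\mathbb E\prod_a\psi_a(X_{j_a})$. On $[0,t)^m$ we have

$$f_{\mathbf j,\mathbf i}=\sum_{\boldsymbol\psi}A(\mathbf j,\boldsymbol\psi)\,\psi_1\otimes\dots\otimes\psi_m.$$

The second inequality in (7), applied in each variable, gives

$$\|f_{\mathbf j,\mathbf i}\|_t^2\le\frac{C^m}{\prod_at_{i_a}}\sum_{\boldsymbol\psi}A(\mathbf j,\boldsymbol\psi)^2.\tag{10}$$

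Take disjoint sets of coordinates $G_1,\dots,G_m$, each of size $g$. With sums over $\mathbf j\in G_1\times\dots\times G_m$ and all $\boldsymbol\psi$, define

$$Z=\sum A(\mathbf j,\boldsymbol\psi)^2,\qquad U=\sum A(\mathbf j,\boldsymbol\psi)\prod_a\psi_a(X_{j_a}).$$

Then $\mathbb EU=Z$. Write

$$U=\sum_{j\in G_1}\sum_{\psi\in\Psi_{i_1}}U_{j,\psi}\,\psi(X_j),$$

where $U_{j,\psi}$ depends only on the coordinates in $G_2,\dots,G_m$. By (8),

$$Z^2\le Cgt_{i_1}h_1^{2\beta}\sum_{j,\psi}\mathbb EU_{j,\psi}^2.$$

Each $U_{j,\psi}$ has the same form as $U$, with one group fewer. Applying (9) successively to $G_2,\dots,G_m$ gives

$$\sum_{j,\psi}\mathbb EU_{j,\psi}^2\le C^{m-1}Z\prod_{a\ge2}\big(1+gt_{i_a}h_a^{2\beta}\big).$$

Therefore

$$\frac Z{g^m\prod_at_{i_a}}\le C^mh_1^{2\beta}\prod_{a\ge2}\Big(\frac1{gt_{i_a}}+h_a^{2\beta}\Big)\le(2C)^mh_1^{2\beta}\prod_{a\ge2}w(h_a)^2.$$

By (10), this bounds the average of $\|f_{\mathbf j,\mathbf i}\|_t^2$ over $G_1\times\dots\times G_m$, up to a factor $C^m$. Finally, average over all choices of the groups. Every tuple of distinct indices then receives the same weight. ∎

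#### 5.1.2. Proof of Lemma 1

The sum of $f_{\mathbf j,\mathbf i}$ over $\{0,\dots,I\}^m$ is $K_I^{\otimes m}f_{\mathbf j}$. In each variable, $f_{\mathbf j}$ is a member of $\Sigma$ multiplied by a number at most $L^{m-1}$. Applying $K_I$ to one variable at a time and using (6), we obtain

$$\|f_{\mathbf j}-K_I^{\otimes m}f_{\mathbf j}\|_\infty\le C^m2^{-I\beta}.$$

The empirical version of $A(\mathbf j,\boldsymbol\psi)$ has variance at most $L^m/n$. As in (10),

$$\mathbb E\|\hat f_{\mathbf j,\mathbf i}-f_{\mathbf j,\mathbf i}\|_t^2\le\frac{C^m}n\prod_a\frac{|\Psi_{i_a}|}{t_{i_a}}\le C^mV(\mathbf i)^2.$$

Use the triangle inequality for the norm $(\operatorname{Av}_{\mathbf j}\mathbb E\|\cdot\|_t^2)^{1/2}$, which dominates the expected loss. A retained level costs $C^mV(\mathbf i)$. A discarded level costs $C^mS(\mathbf i)$, by Theorem 3. ∎

#### 5.1.3. Proof of Lemma 2

Suppose first that $\tau(h_1)\ge1$. Then $\max(1,gh_1,gt)=1$. Since $S(\mathbf i)\le h_1^\beta$ and $V(\mathbf i)\le(nh_1^m)^{-1/2}$, their minimum is at most $r_m(n,g,t)$.

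Suppose now that $\tau(h_1)<1$. Define

$$\mathcal A=\{a\ge2:w(h_a)=h_a^\beta\},\qquad l=m-|\mathcal A|,\qquad h=h_1\prod_{a\in\mathcal A}h_a\le h_1.$$

The function $\tau$ is nonincreasing. Each of the other $l-1$ indices $a\ge2$ therefore satisfies

$$w(h_a)=\tau(h_a)\le\tau(h_1)\le\min\{1,\tau(h)\}.$$

Hence $S(\mathbf i)\le h^\beta\max(1,gh,gt)^{-(l-1)/2}$. Also $h_1\cdots h_m\ge h\,h_1^{l-1}\ge h^l$, so $V(\mathbf i)\le(nh^l)^{-1/2}$. The minimum is thus at most $r_l(n,g,t)$. ∎

#### 5.1.4. Proof of the Upper Bounds in Theorems 1 and 2

For Theorem 2, we have $2^{-I\beta}\le2^\beta r_1$ and $I+1\le C\log n$. Since $g\ge d/(2m)$, we also have $\bar r_m(n,g,t)\le(2m)^{m/2}\bar r_m(n,d,t)$. Lemmas 1 and 2 give the bound.

For Theorem 1 we need a better dependence on $m$. Write $r=\bar r_m(n,g,0)\le1$. We claim that

$$\mathbb E\,\mathcal L_{m,b}(\hat f,f)\le C_\delta^m\,r^{1-\delta}.\tag{11}$$

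*Case $g\le n^{1/(2\beta+m)}$.* Taking $h=n^{-1/(2\beta+m)}$ in (5) shows that $r\ge n^{-\beta/(2\beta+m)}$. Thus $2^{-I\beta}\le2^\beta r$, and

$$\sum_{\mathbf i}V(\mathbf i)\le4^m2^{Im/2}n^{-1/2}\le4^mr.$$

Lemma 1 gives (11).

*Case $g>n^{1/(2\beta+m)}$.* Taking $h=1/g$ shows that $r\ge g^{-\beta}$, so again $2^{-I\beta}\le2^\beta r$. Lemma 2 and the monotonicity of (5) in $t$ give $\min\{S,V\}\le r^{1-\delta}S^\delta$. Moreover $S(\mathbf i)\le\prod_{a=1}^mw(h_a)$ and $2^I\le g$. Hence

$$\sum_{\mathbf i}S(\mathbf i)^\delta\le\Big(\sum_{i=0}^I\big[2^{-i\beta\delta}+(2^i/g)^{\delta/2}\big]\Big)^m\le C_\delta^m.$$

Lemma 1 again gives (11).

Replacing $h$ by $h/(2m)$ in (5) shows that $r_l(n,g,0)\le(2m)^\beta r_l(n,d,0)$. Consequently $r\le(2m)^\beta m!\,\rho(n,d)$. Since $\binom dmb^m\le\kappa^m/m!$, inequalities (4) and (11) bound the risk of $P_n$ by

$$\sum_{m=1}^d\frac{(2\kappa C_\delta)^m}{m!}\big((2m)^\beta m!\,\rho\big)^{1-\delta}\le\rho^{1-\delta}\sum_{m\ge1}\frac{(2\kappa C_\delta)^m(2m)^\beta}{(m!)^\delta}.$$

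The last series converges and does not depend on $n$ or $d$. ∎

### 5.2. Lower Bounds

#### 5.2.1. The Common Construction

We use a standard variant of the lemmas of Assouad and Fano; see Tsybakov [22].

**Lemma 4.** Let $\sigma$ be uniform on $\{-1,1\}^M$. Given $\sigma$, let the data have law $\mathbb P_\sigma$, and suppose that the average of $\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_0)$ is at most $M/8$ for some law $\mathbb P_0$. Let $u_1,\dots,u_M$ have disjoint supports and equal $L^1$ norms. Then every estimator of $u_0+\sum_e\sigma_eu_e$ has mean $L^1$ error at least $\frac14\sum_{e=1}^M\|u_e\|_1$.

*Proof.* Let $\hat\sigma_e$ be the sign that best fits the estimator on the support of $u_e$. A wrong sign costs at least $\|u_e\|_1$. The variational inequality for relative entropy gives

$$\tfrac12\,\mathbb E\langle\hat\sigma,\sigma\rangle\le M/8+M\log\cosh\tfrac12\le M/4.$$

So on average at least $M/4$ signs are wrong. ∎

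We always take for $\mathbb P_0$ the law of a uniform sample. A sample from $f$ then has divergence at most $n\int(f-1)^2$.

Fix $h,t\in(0,1]$ and disjoint groups of coordinates $G_1,\dots,G_l$ of a common size $g$. A *transversal* is a set with one coordinate in each group.

Choose $C^\infty$ functions $\varphi_+,\varphi_-:[0,1]\to[0,1]$ with disjoint supports and integrals $1/4$, both vanishing near $1$. If $h\le t$, we use a fixed pair that also vanishes near $0$. If $h>t$, we use a fixed pair with $\varphi_+=1$ on $[0,1/8]$.

Let $J=\max(1,\lfloor t/h\rfloor)$. For $1\le q\le J$, put $\varphi_{q,\pm}(x)=\varphi_\pm(x/h-q+1)$ on $[(q-1)h,qh]$, and zero elsewhere. The functions $\varphi_q=\varphi_{q,+}-\varphi_{q,-}$ have integral zero, and in both cases

$$\frac1t\int_0^t\sum_{q=1}^J|\varphi_q|\ge\frac18.\tag{12}$$

A *site* is a pair $v=(j,q)$ with $j$ in one of the groups. An *edge* $e$ consists of one site from each group, and it lies over a transversal $T(e)$. There are $M=(gJ)^l$ edges. Put $\xi_e(x)=\prod_{(j,q)\in e}\varphi_q(x_j)$.

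We attach an auxiliary state $\omega_j$ to each coordinate in the groups. Given $x$, the states are independent. The state $\omega_j$ equals $(q,\pm)$ with probability $\varphi_{q,\pm}(x_j)$, and equals $0$ otherwise. Let $\mathbb E_0$ denote expectation when $x$ is uniform on the cube. Under this law the states are independent, each nonzero value has probability $h/4$, and the value $0$ has probability at least $1/2$.

For $v=(j,q)$, let $\zeta_v=\pm1$ if $\omega_j=(q,\pm)$, and $\zeta_v=0$ otherwise. Define

$$Q_\sigma(\omega)=\sum_e\sigma_e\prod_{v\in e}\zeta_v.$$

The monomials are centered and orthogonal, so

$$\mathbb E_0[Q_\sigma\mid x]=\sum_e\sigma_e\xi_e(x),\qquad\mathbb E_0Q_\sigma=0,\qquad\mathbb E_0Q_\sigma^2\le Mh^l.\tag{13}$$

**Lemma 5.** There is $\epsilon=\epsilon(\beta,L)\in(0,1/4]$ with the following property. Let $\theta>0$, and let $F(\omega)$ satisfy $\theta|F|\le\epsilon$. Suppose that changing one state changes $\theta F$ by at most $7\epsilon h^\beta$. Then

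$$f(x)=1+\theta\big(\mathbb E_0[F\mid x]-\mathbb E_0F\big)\tag{14}$$

belongs to $\mathcal F_d$, and $\int(f-1)^2\le\theta^2\mathbb E_0F^2$.

*Proof.* We have $\int f=1$ and $|f-1|\le2\epsilon$. As a function of one coordinate, $f$ is a constant plus $\sum_{q,\pm}a_{q,\pm}\varphi_{q,\pm}$, with $|a_{q,\pm}|\le7\epsilon h^\beta$. These bumps are smooth on $[0,1]$ and have disjoint supports. The derivatives of their sum of orders $\nu-1$ and $\nu$ are thus bounded by $C\epsilon h^{\beta-\nu+1}$ and $C\epsilon h^{\beta-\nu}$. Its Hölder seminorm is therefore at most $C\epsilon$. Since $L>1$, the normalized function lies in $\Sigma$ when $\epsilon$ is small. The last assertion is Jensen's inequality. ∎

#### 5.2.2. Proof of the Lower Bound in Theorem 2

In this subsection constants may depend on $m$. Take $m$ groups of size $g=\lfloor d/m\rfloor$. Our densities will depend only on the first $l\le m$ groups.

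Transversals of all $m$ groups form a proportion at least $c$ of the sets of size $m$. Given an estimator of their marginals, average it over the last $m-l$ indices and over the corresponding variables in $[0,t]$. By Jensen's inequality, it suffices to bound from below the average normalized $L^1$ error over transversals of $G_1,\dots,G_l$.

*Step 1: the rate $r_1$.* Let $l=1$, $h=n^{-1/(2\beta+1)}$ and $\theta=\epsilon h^\beta$. Take

$$f_\sigma(x)=\prod_{j\in G_1}\Big(1+\theta\sum_q\sigma_{j,q}\varphi_q(x_j)\Big).$$

Each factor lies in $\Sigma$, by Lemma 5 for a single coordinate. Divergences add over coordinates, so the sample has divergence at most $n\theta^2hM\le M/8$. Lemma 4 and (12) give $R_m\ge cr_1$. This also proves the theorem for bounded $n$.

*Step 2: parameters for $l\ge2$.* We may now assume that $n$ is large and that $r_l>r_1$. Let $h$ attain the maximum in (5), and put $D=\max(1,dh,dt)$.

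From $(nh^l)^{-1/2}>r_1$ we get $h^{l\beta}<r_1<h^\beta D^{-(l-1)/2}$. Therefore

$$h^\beta\sqrt D<1,\qquad h>n^{-1/(2\beta+1)}.\tag{15}$$

The number of sites is at most $dJ\le D/h<h^{-2\beta-1}<n$. In particular $M\le n^l$ and $1/h\le n$. Put

$$\lambda=C_0\log n,\qquad B=\lambda\sqrt D,\qquad\theta=\epsilon\lambda^{-l}r_l,$$

where $C_0$ is a large constant. By (5) and (15),

$$\theta B^l\le\epsilon,\qquad\theta B^{l-1}\le\epsilon h^\beta,\qquad n\theta^2h^l\le\epsilon^2.\tag{16}$$

The polynomial $Q_\sigma$ has the size required by Lemma 5 at typical states only. We shall modify it at the others.

*Step 3: good states.* For a set $W$ of sites, let

$$\partial_WQ_\sigma=\sum_{e\supset W}\sigma_e\prod_{v\in e\setminus W}\zeta_v.$$

Call $\omega$ *good for $\sigma$* if $|\partial_WQ_\sigma(\omega)|\le B^{l-|W|}$ whenever $0\le|W|\le l$. The condition for $|W|=l$ always holds. Let $p_*$ be the probability that $\omega$ is not good, when $\sigma$ is uniform and $\omega$ is drawn independently under $\mathbb E_0$.

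The number of nonzero states is binomial with mean at most $D/2$. By the exponential Markov inequality, it exceeds $\lambda D$ with probability at most $\exp(1-\lambda)$. Fix an $\omega$ for which it does not. Then $\partial_WQ_\sigma$ is a sum of at most $(\lambda D)^{l-|W|}$ independent signs. For $|W|<l$, Hoeffding's inequality bounds the probability that $|\partial_WQ_\sigma|>B^{l-|W|}$ by $2\exp(-\lambda/2)$. There are at most $ln^l$ such sets $W$. For $C_0$ large enough,

$$p_*\le n^{-2l-1}.\tag{17}$$

*Step 4: extension from the good states.* Let $\omega$ and $\omega'$ be good and differ in $s$ coordinates. Their site variables satisfy $\sum_v|\zeta_v'-\zeta_v|\le2s$. If $s\le B$, Taylor's formula for the multilinear polynomial $Q_\sigma$ gives

$$|Q_\sigma(\omega')-Q_\sigma(\omega)|\le\sum_{k=1}^lB^{l-k}\frac{(2s)^k}{k!}\le B^l\big(\exp(2s/B)-1\big)\le7sB^{l-1}.$$

If $s>B$, the same bound follows from $|Q_\sigma|\le B^l$ at good states. Thus $Q_\sigma$ is $7B^{l-1}$-Lipschitz on the good states, for the Hamming distance $d_H$.

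Let $F_\sigma(\omega)$ be the truncation to $[-B^l,B^l]$ of McShane's extension

$$\min_{\omega'\text{ good}}\big\{Q_\sigma(\omega')+7B^{l-1}d_H(\omega,\omega')\big\}.$$

If no state is good, put $F_\sigma=0$. Then $F_\sigma$ equals $Q_\sigma$ at good states, is bounded by $B^l$, and is $7B^{l-1}$-Lipschitz everywhere. By (16) and Lemma 5, formula (14) defines a density $f_\sigma\in\mathcal F_d$ for every $\sigma$.

*Step 5: conclusion.* By (13), (16) and (17), the average divergence is at most

$$n\theta^2\big(Mh^l+B^{2l}p_*\big)\le\epsilon^2(M+1)\le M/8.$$

For a transversal $T$, the marginal of $1+\theta\,\mathbb E_0[Q_\sigma\mid x]$ is

$$f^0_{\sigma,T}=1+\theta\sum_{e:\,T(e)=T}\sigma_e\xi_e.$$

Apply Lemma 4 on the disjoint union of the cubes $[0,t]^T$, with normalized Lebesgue measure. By (12), any estimator of $(f^0_{\sigma,T})_T$ from a sample of $f_\sigma$ has mean error at least $8^{-l}\theta/4$.

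It remains to compare $f^0_{\sigma,T}$ with the true marginal $f_{\sigma,T}$. Under $\mathbb E_0$, the conditional law of $\omega$ given $x_T$ has density at most $(4/h)^l$ with respect to the law of $\omega$. Hence

$$\|f_{\sigma,T}-f^0_{\sigma,T}\|_\infty\le2\theta(4/h)^l\,\mathbb E_0|F_\sigma-Q_\sigma|.$$

The average of the right side over $\sigma$ is at most $2(4n)^l\theta(B^l+M)p_*\le C/n$. Since $\theta\ge\epsilon\lambda^{-l}n^{-1/2}$, this is negligible compared with $\theta$. We obtain $R_m\ge c(\log n)^{-l}r_l$. Every family used above is finite. ∎

#### 5.2.3. Proof of the Lower Bound in Theorem 1

For $t\le b$, let $\mu_f$ be the law of $X\wedge(t,\dots,t)$. Consider a finite family of densities. For each pair $f,f'$ in it, choose an index (1) whose two values differ by the total variation distance $\mathrm{TV}(\mu_f,\mu_{f'})$. Given an estimator $\tilde P$, let $\tilde f$ be the member of the family closest to $\tilde P$ in maximum deviation over these indices. For $f$ in the family, the triangle inequality gives

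$$\mathrm{TV}(\mu_{\tilde f},\mu_f)\le2\sup_{z,\pi}|\tilde P(z,\pi)-P(z,\pi)|.\tag{18}$$

Write $r_l=r_l(n,d,0)$. We show that $\mathcal R\ge c_\delta(r_l/l!)^{1+\delta}$ for each $l\le d$.

*Case $l<2\beta+1$.* Take $t=b$, and let $N$ be the number of coordinates below $b$. For $f,f'\in\mathcal F_d$,

$$\sum_{|T|=l}\int_{[0,b)^T}|f_T-f'_T|\le\int\binom Nl\,d|\mu_f-\mu_{f'}|.$$

Separating $N\le\log n$ from $N>\log n$ gives $\binom Nl\le(\log n)^l+\exp(2N)/n$. Successive conditioning gives $\mathbb E\exp(2N)\le(1+7Lb)^d\le C$. Also $\binom dlb^l\ge(db/l)^l\ge c$. Therefore

$$\mathcal L_{l,b}(f',f)\le C(\log n)^l\,\mathrm{TV}(\mu_f,\mu_{f'})+C/n.$$

Combine this with (18) and with the finite family of Theorem 2 for $m=l$. Since $db\le\kappa$, we have $\bar r_l(n,d,b)\ge c\max(r_l,r_1)$, and $r_1\ge n^{-1/2}$. So there is $n_0$, independent of $d$, such that for $n\ge n_0$,

$$\mathcal R(n,d)\ge c(\log n)^{-2l}r_l\ge c_\delta r_l^{1+\delta}.$$

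The last step uses $r_l\le n^{-\beta/(4\beta+1)}$. For $n<n_0$, the case $l=1$ gives $\mathcal R(n,d)\ge\mathcal R(n_0,d)\ge c$, which suffices.

*Case $l\ge2\beta+1$.* Both terms in (5) are nonincreasing for $h\ge1/d$. Hence

$$r_l=\min\{d^{-\beta},n^{-\beta/(2\beta+l)}\}.\tag{19}$$

Use the construction of Section 5.2.1 with

$$g=\lfloor d/l\rfloor,\qquad t=\frac{\min(\kappa,1/2)}d\le b,\qquad h=\min\{t,n^{-1/(2\beta+l)}\},\qquad\theta=\epsilon h^\beta\ge cr_l.$$

Let $F_\sigma=Q_\sigma$ when exactly $l$ states are nonzero, and $F_\sigma=0$ otherwise. Then $|F_\sigma|\le1$. Reversing all signs in $G_1$ shows that $\mathbb E_0F_\sigma=0$. Lemma 5 yields densities $f_\sigma\in\mathcal F_d$, with sample divergence at most $n\theta^2Mh^l\le M/8$.

Consider the event that the coordinates below $t$ form exactly the transversal $T$. On this event all states outside $T$ are zero. The corresponding part of $\mu_{f_\sigma}$ thus has density

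$$(1-t)^{d-l}\Big(1+\theta\sum_{e:\,T(e)=T}\sigma_e\xi_e\Big)\quad\text{on }[0,t)^T.$$

Here $(1-t)^d\ge1/2$, $\int|\xi_e|=(h/2)^l$, $Jh\ge t/2$ and $g\ge d/(2l)$. Lemma 4 and (18) give

$$\mathcal R(n,d)\ge c\,\theta\Big(\frac{gJh}2\Big)^l\ge c\,\theta\Big(\frac{dt}{8l}\Big)^l\ge\frac{c^l\,r_l}{l!},$$

where the last step uses $l^l\le3^ll!$. The constants do not depend on $l$. Since $c^l\ge c_\delta(l!)^{-\delta}$ and $r_l\le1$, the proof is complete. ∎

### 5.3. Proofs of the Corollaries

#### 5.3.1. Proof of Corollary 1

We first evaluate $r_l=r_l(n,d,0)$. Put $\gamma_n=\log d/\log n$.

(a) If $d^{2\beta+l}\le n$, then $r_l=n^{-\beta/(2\beta+l)}\le d^{-\beta}$.

(b) If $d^{2\beta+l}>n$ and $l\ge2\beta+1$, then $r_l=d^{-\beta}$, by (19).

(c) If $d^{2\beta+l}>n$ and $l<2\beta+1$, the first term in (5) increases with $h$ and meets the second at $h^{2\beta+1}=d^{l-1}/n$. Thus $r_l=n^{-\eta_l(\gamma_n)}$ if $d^{l-1}\le n$. Otherwise both $r_l$ and $n^{-\eta_l(\gamma_n)}$ are below $n^{-1/2}\le r_1$.

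Part 1 follows from (a) and Theorem 1.

For part 2, we have for every $d$

$$\log\frac1{\rho(n,d)}\ge\min_{l\ge1}\Big\{\log l!+\frac{\beta\log n}{2\beta+l}\Big\}.$$

If $l\le\sqrt{\log n}/\log\log n$, the second term has larger order than $\sqrt{\log n\log\log n}$. For larger $l$, we have $\log l!\ge(\frac12-o(1))\,l\log\log n$. The arithmetic–geometric mean inequality then bounds the sum below by $(1-o(1))\sqrt{2\beta\log n\log\log n}$. The choice $l=l_n$ attains this value asymptotically. By (a), that choice is available throughout the stated range of $d$, which is nonempty for large $n$.

For part 3, use the identity

$$\eta_l(\gamma)-\beta\gamma=\frac{(2\beta+1-l)\big(1-(2\beta+l)\gamma\big)}{4\beta+2}.$$

For $l<2\beta+1$, it shows that $\eta_l(\gamma_n)<\beta\gamma_n$ exactly in case (c). A fixed $l>\max(1/\gamma,2\beta+1)$ eventually falls under (b) and contributes $d^{-\beta}/l!$. Hence $\rho(n,d)$ lies between constant multiples of $n^{-\eta(\gamma_n)}$.

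For part 4, note that

$$\eta_l(\gamma)-\eta_1(\gamma)=\frac{(l-1)(l\gamma-1)}{4\beta+2}.$$

If $\gamma_n\ge\gamma_*$, then (a)–(c) give $r_l\le r_1$ for every $l$, so $\rho=r_1$. If $\gamma<\gamma_*$, then $\beta\gamma<\eta_1(\gamma)$ when $\beta\le1/2$, and $\eta_2(\gamma)<\eta_1(\gamma)$ when $\beta>1/2$. Part 3 then gives a strictly slower rate. ∎

#### 5.3.2. Proof of Corollary 2

For $t=1$, the two terms in (5) meet at $h^{2\beta+l}=d^{l-1}/n$. Their common value is the $l$-th expression in the corollary. If this $h$ exceeds $1$, both that expression and $r_l$ are below $n^{-1/2}\le r_1$, so neither affects the maximum. For $l\ge2$, the $l$-th expression is at most $r_1$ exactly when $d\ge n^{2\beta/(l(2\beta+1))}$. The strongest of these conditions is the one for $l=2$. ∎

## 6. Conclusion

Under smooth conditional densities, and with lines at most $\kappa/d$, the minimax risk for the family (1) has been determined in every dimension on the logarithmic scale. It first grows with $d$, stays below a bound that tends to zero independently of $d$, and finally returns to the univariate rate. For marginal densities of any fixed order, averaged over the choice of indicators, the univariate rate is reached up to logarithmic factors.

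The lower bounds concern the whole family of indices; a single index at fixed lines is estimated at rate $n^{-1/2}$ by its sample mean. Our estimator uses the value of $\beta$, and we have not studied its computational cost. The exact logarithmic factors in Theorem 2, and the behavior of the risk when $\kappa$ grows with $n$, remain open.

## Abbreviations

FGT: Foster, Greer and Thorbecke

KL: Kullback–Leibler divergence

TV: Total variation distance
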